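# When Is Policy Averaging Safe? Sharp Thresholds for the Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Policy Averaging Approach (PAA) of Cui, Hall, Shi and Su combines candidate policies with weights chosen by leave-one-out cross-validation. We determine when it is *safe* to combine sample average approximation (SAA) with $m$ other candidates. This means that the asymptotic regret, at order $1/t$ for $t$ observations, never exceeds that of SAA, however poor the other candidates are. For candidates that are not fitted to the same data, and for any fixed bounds on the weights, we give a necessary and sufficient condition. With $p$ independent, identically distributed products with equal costs, the PAA is safe exactly when $p\ge 2m+3$. With linear homoskedastic demand and $p$ bounded features satisfying density and small-ball conditions, it is unsafe when $p\le 2m+2$ and safe when $p\ge 2m+2+Cp^{5/6}$. We also treat unequal products and heteroskedastic demand, and give a sufficient condition for a smooth model fitted to the same data. The results rest on a limit theory for leave-one-out cross-validation of these linear programs. Its overfitting penalty remains random in the limit for every fixed $p$, in contrast to smooth problems, but concentrates as $p$ grows.

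**Keywords:** policy averaging; newsvendor problem; cross-validation; quantile regression; Stein phenomenon.

## 1 Introduction to Safe Policy Averaging

A decision maker with demand data usually has several policies available. The data-driven SAA policy converges to the optimum, but is noisy. Model-based policies are steadier, but may be biased. Cui et al. (2025) propose to hold a portfolio of these policies. The weights may be negative, and are chosen by leave-one-out cross-validation. Their experiments suggest that the portfolio outperforms its components.

The question behind their proposal is whether a user of SAA can only gain by adding candidates. Their asymptotic results compare limiting costs. SAA is already optimal in that limit, so those results cannot separate it from the PAA. Their variance calculations use ideal weights, and omit the cost of estimating the weights. Both the gain from averaging and this cost are of order $1/t$. We compute the two at this order, uniformly over the bias of the candidates.

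The main obstacle is that SAA solves a linear program. In smooth problems, cross-validation adds an asymptotically constant penalty to the training cost (Stone, 1977). In a linear program, deleting an observation either leaves the solution unchanged or moves it to another vertex. We show that the resulting penalty has a nondegenerate limit law. Its variance enters the condition for safety, so it must be calculated or bounded.

There are three contributions.

1. We reduce safety to one inequality, for any number of candidates and any fixed weight bounds. The inequality is necessary and sufficient for candidates that are not fitted to the data.
2. For independent products, the penalty is a weighted sum of exponential variables. With identical products, the threshold is exactly $p\ge 2m+3$. Thus one additional candidate requires five products.
3. For linear feature-based demand, we describe the penalty through a Poisson arrangement of hyperplanes. Under the conditions of Section 2.2, its squared coefficient of variation is positive and at most $Cp^{-1/6}$. With homoskedastic demand, the largest safe number of candidates is therefore $(1/2+o(1))p$.

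Section 2 reviews earlier work and defines the policies. Section 3 gives the general condition and applies it to i.i.d. and feature-based demand. Section 4 contains examples, Section 5 an extension, and Section 6 concluding remarks. The proofs are in the Appendix.

## 2 Policies for the Newsvendor Problem

With overage and underage costs $c_o$ and $c_u$, an order $Q$ against demand $d$ costs $(c_o+c_u)\rho_\tau(d-Q)$. Here
$$\tau=\frac{c_u}{c_o+c_u},\qquad \psi(r)=\tau-\mathbf 1\{r<0\},\qquad \rho_\tau(r)=r\psi(r).$$

### 2.1 Earlier approaches

Ban and Rudin (2019) study data-driven orders that are linear in features. Elmachtoub et al. (2023) show that the ranking of model-based and data-driven policies depends on whether the model is correct. Lam and Wang (2026) study when first-order improvements over empirical optimization are possible. Gupta and Kallus (2022) shrink SAA towards an anchor by a modified leave-one-out rule, with guarantees as the number of products grows. In our limits the dimension is fixed.

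Cross-validated weights go back to Stone (1974). They underlie stacking (Breiman, 1996) and jackknife model averaging (Hansen and Racine, 2012). For quantile regression, Lu and Su (2015) prove that the ratio of the achieved cost to the best weighted cost tends to one. That ratio does not resolve differences of order $1/t$.

Our Gaussian calculations follow James and Stein (1961) and Stein (1981). Bock (1982) shrinks towards convex polyhedra. Hansen (2014, 2016) and Cheng et al. (2019) prove asymptotic dominance for averages of smooth estimators, and we use their truncated form of asymptotic risk. Chen et al. (2023) prove a dominance result for penalized stacking of nested least squares fits. In those averaging results the penalty is constant, at least asymptotically. The earliest sign of the randomness found here is the inconsistency of the jackknife variance of the median (Efron, 1982).

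### 2.2 Data-driven approaches

The data $D_t=(z_1,\dots,z_t)$ are i.i.d., and a decision is a vector $\beta\in\mathbb R^p$. We consider two cases.

**The i.i.d. demand case.** There are $p$ products with independent demands. Product $k$ costs $c_k\rho_{\tau_k}(d_k-\beta_k)$. Its demand has a density that is continuous at the $\tau_k$-quantile, with value $f_k>0$ there. SAA orders the observation of rank $\lceil t\tau_k\rceil$.

**The feature-based demand case.** There is one product, the order is $x^\top\beta$, and
$$d=x^\top\beta^*+\gamma(x)\varepsilon .$$
The noise $\varepsilon$ is independent of $x$, and $\mathbb P(\varepsilon<0)=\tau$. Its density $f$ is continuous and positive at zero. We choose units so that $f(0)=c_o+c_u=1$. The features are $x=(1,\tilde x)$ with $p\ge2$, and $\tilde x$ has a bounded density. We write $\nu$ for the law of $x$, and standardize so that $\mathbb E[xx^\top]=I$. The function $\gamma$ is continuous. For some $\kappa\ge1$ and all unit vectors $e$,
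$$|x|^2\le\kappa p,\qquad \mathbb P(|x^\top e|\ge1/\kappa)\ge1/\kappa,\qquad 1/\kappa\le\gamma(x)\le\kappa. \tag{1}$$
Independent uniform features satisfy the first two conditions with $\kappa$ independent of $p$. Here SAA is linear quantile regression.

In both cases, $\ell(\beta;z)$ denotes the cost, $\beta^*$ the optimal decision and $\hat\beta$ the SAA decision. The regret is
$$\mathrm{Reg}(\beta)=\mathbb E_z[\ell(\beta;z)-\ell(\beta^*;z)],$$
and $H$ is its Hessian at $\beta^*$. We put $\xi_j=-\nabla\ell(\beta^*;z_j)$. A subscript $-j$ means that $z_j$ is omitted.

### 2.3 Model-based approaches

Candidate $0$ is SAA. The others are
$$\beta^{(i)}=b_i+T(D_t),\qquad i=1,\dots,m.$$
The deterministic vectors $b_i$ are arbitrary and may depend on $t$. They represent the bias of the candidates.

We call the candidates *external* if $T=0$. By conditioning, this covers recommendations computed from independent data sets.

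We call them *fitted* if, for a square-integrable $\varphi$ with mean zero,
$$T=\frac1t\sum_j\varphi(z_j)+o_P(t^{-1/2}),\qquad \frac1t\sum_j|t(T-T_{-j})-\varphi(z_j)|^2=o_P(1). \tag{2}$$
For $m=1$, this covers any model-based policy that is a continuously differentiable function of sample means with finite variances. For $m>1$, the candidates share their fitted part.

## 3 Safety of Policy Averaging for the Newsvendor Problem

Fix finite bounds $L\le0$ and $U\ge1$. For fitted candidates we also require $L=0$ or $U=1$, so that the weight on SAA is at most one.

**Procedure 1 (Cui et al., 2025).**

1. Compute each candidate on each of the $t$ leave-one-out data sets.
2. Minimize $\sum_j\ell\big(\sum_{i=0}^m\omega_i\beta^{(i)}_{-j};z_j\big)$ subject to $\sum_i\omega_i=1$ and $L\le\omega_i\le U$.
3. Return $\beta^{PAA}=\sum_i\omega_i\beta^{(i)}$, using the full-sample candidates.

**Definition 1 (Safe).** The PAA is *safe* if
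$$\limsup_{K\to\infty}\ \limsup_{t\to\infty}\ \sup_{b_1,\dots,b_m}\ \mathbb E\big[\min\{t\,\mathrm{Reg}(\beta^{PAA}),K\}-\min\{t\,\mathrm{Reg}(\hat\beta),K\}\big]\le0.$$

To first order, the amount by which cross-validation penalizes SAA is
$$A_t=\sum_j\xi_j^\top(\hat\beta-\hat\beta_{-j}).$$
Let $(G,N)$ be the Gaussian limit of $t^{-1/2}\sum_j\big(H^{-1/2}\xi_j,\,H^{1/2}\varphi(z_j)\big)$. The limiting regret of SAA is $R_0=\frac12\mathbb E|G|^2$. We verify the following condition in Sections 3.1 and 3.2.

**Condition 1.**

(a) $\max_j t|\hat\beta-\hat\beta_{-j}|=O_P(1)$.

(b) Every subsequence has a further subsequence along which $A_t$ converges in law to some $A\ge0$. It does so jointly with, and asymptotically independently of, $t^{-1/2}\sum_j\chi(z_j)$, for every square-integrable $\chi$ with mean zero.

(c) Each such limit has $\mathbb EA=\mathbb E|G|^2$. The supremum $v$ of $\operatorname{Var}A$ over these limits is finite.

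Put $Y=G-N$, $q=\mathbb E[G^\top N]$ and $\theta_i=\sqrt t\,H^{1/2}(b_i-\beta^*)$. Define the polytope
$$\mathcal K_\theta=\Big\{(\sigma,\vartheta)=\Big(\sum_{i\ge1}\omega_i,\ \sum_{i\ge1}\omega_i\theta_i\Big):\ \omega\text{ is feasible}\Big\}.$$
It contains the origin, and its largest value of $\sigma$ is $\bar\sigma=\min\{1-L,mU\}$. Consider the problem
$$\min\ \tfrac12|h|^2-a\sigma\qquad\text{subject to}\quad h=\sigma Y-\vartheta,\quad(\sigma,\vartheta)\in\mathcal K_\theta. \tag{3}$$
The optimal $h$ is unique. We denote it by $h_\theta(Y,a)$.

**Proposition 1.** *Assume Condition 1, and take a subsequence as in part (b). For every $K$, uniformly in $b_1,\dots,b_m$,*
$$\mathbb E\min\{t\,\mathrm{Reg}(\beta^{PAA}),K\}-\mathbb E\min\{\tfrac12|G-h_\theta(Y,A-q)|^2,K\}\to0,$$
*where $A$ is independent of $(G,N)$. The PAA is safe if and only if*
$$R(\theta):=\tfrac12\mathbb E|G-h_\theta(Y,A-q)|^2\le R_0$$
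*for every $\theta$ and every limit law of $A$.*

Let $\Gamma=\mathbb E[YG^\top]$, with singular values $\lambda_1\ge\lambda_2\ge\cdots$, extended by zeros. Define
$$s=\operatorname{tr}\Gamma=\mathbb E[A-q],\qquad \Lambda_m=2\lambda_1+\lambda_2+\dots+\lambda_m.$$
For external candidates, $\Gamma=\operatorname{Cov}G$ and $s=2R_0$. Then $\lambda_k/s$ is the share of SAA regret that arises in the $k$th principal direction.

**Proposition 2.** *Assume Condition 1 and $s>0$, and consider the inequality*
$$\frac{2\Lambda_m}{s}+\frac{v}{s^2}\le1. \tag{4}$$

*(a) If (4) holds, the PAA is safe. If in addition (4) is strict or $A$ is unbounded, then $R(\theta)<R_0$ for every $\theta$.*

*(b) If the candidates are external and (4) fails, the PAA is not safe.*

The first term in (4) is the cost of searching over $m$ candidates. The second is the cost of noise in cross-validation. The bounds $L$ and $U$ do not appear. They do affect how close the PAA comes to the ideal portfolio.

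**Proposition 3.** *Assume Condition 1. Let*
$$R^*(\theta)=\min_{(\sigma,\vartheta)\in\mathcal K_\theta}\tfrac12\mathbb E|G-\sigma Y+\vartheta|^2$$
*be the limiting regret of the best deterministic weights. Then*
$$R(\theta)\le R^*(\theta)+\bar\sigma\big(\Lambda_m+\tfrac12\sqrt v\big).$$

### 3.1 The i.i.d. demand case

**Proposition 4.** *In the i.i.d. demand case, Condition 1 holds with*
$$A=\sum_{k=1}^p\frac{c_k\tau_k(1-\tau_k)}{f_k}\,E_k,$$
*where the $E_k$ are independent standard exponential variables. The coefficients in this sum are the eigenvalues of $\operatorname{Cov}G$.*

**Corollary 1.** *In the i.i.d. demand case with external candidates, the PAA is safe if and only if*
$$\sum_k\lambda_k^2\le s(s-2\Lambda_m).$$
*For identical products, this is the condition $p\ge2m+3$.*

**Remark 1.** If $A$ were constant, the threshold would be $2m+2$. For $m=1$, this is the value four that is familiar from Mallows averaging (Hansen, 2014). The newsvendor needs one more product because cross-validation assesses each order from a single spacing between adjacent demands. Collecting more data does not remove this noise.

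### 3.2 The feature-based demand case

SAA now fits exactly $p$ observations, which we call its *basis*. Deleting an observation can trigger many pivots. To describe their effect, fix $\bar\alpha\in\mathbb R/\mathbb Z$ and take three independent objects:

- vectors $x_1,\dots,x_p$ with law proportional to $\det(x_1,\dots,x_p)^2\prod_i\nu(dx_i)/\gamma(x_i)$;
- numbers $\alpha_1,\dots,\alpha_p\in[0,1]$, of which the first $p-1$ are independent and uniform, with $\sum_i\alpha_i\equiv\bar\alpha\pmod 1$;
- a Poisson process $\Pi$ of points $(r,x)\in\mathbb R\times\mathbb R^p$, with intensity $dr\,\nu(dx)/\gamma(x)$.

Define
$$\Phi(u)=\sum_{i=1}^p\big[\alpha_i(x_i^\top u)_++(1-\alpha_i)(-x_i^\top u)_+\big]+\sum_{(r,x)\in\Pi}\big(\operatorname{sgn}(r)\,x^\top u-|r|\big)_+. \tag{5}$$
Let $u(g)$ minimize $\Phi(u)-g^\top u$, and put
$$V_\tau=\int x^\top\big[u(\tau x)-u((\tau-1)x)\big]\,\nu(dx).$$

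**Proposition 5.** *In the feature-based case, parts (a) and (b) of Condition 1 hold. Along any subsequence with $-t\tau\to\bar\alpha\pmod1$, the limit is $A=\tau(1-\tau)V_{1-\tau}$.*

The next result is the main technical step. It controls $A$ without following the pivots.

**Proposition 6.** *In the feature-based case, every limit $A$ satisfies*
$$\mathbb EA=\tau(1-\tau)\operatorname{tr}H^{-1}=\mathbb E|G|^2,\qquad 0<\frac{\operatorname{Var}A}{(\mathbb EA)^2}\le Cp^{-1/6},$$
*where $C$ depends only on $\kappa$. In particular, Condition 1 holds.*

**Corollary 2.** *In the feature-based case with external candidates, the PAA is unsafe if $2\Lambda_m/s\ge1$, and safe if $2\Lambda_m/s\le1-Cp^{-1/6}$. If $\gamma$ is constant, it is*
$$\text{unsafe for } p\le2m+2,\qquad\text{safe for } p\ge2m+2+Cp^{5/6}.$$

**Remark 2.** Propositions 5 and 6 apply to cross-validation of quantile regression, whether or not policies are averaged. Stone's equivalence between cross-validation and a constant penalty fails in every fixed dimension. It is recovered in relative terms when the dimension then grows.

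## 4 Examples

**One dominant product.** Suppose that one product accounts for at least a quarter of the SAA regret. Then $2\Lambda_1\ge s$, and the PAA with external candidates is unsafe, however many other products there are. This includes the single-product newsvendor.

**One good recommendation.** Take identical products, with common eigenvalue $\lambda$, and external candidates with $L=0$ and $U=1$. Suppose that some convex combination of the candidates is optimal. Proposition 3 bounds the limiting regret by $\lambda(m+1+\sqrt p/2)$, compared with $\lambda p/2$ for SAA. If $p\ge2m+3$, there is no first-order loss when the candidates turn out to be poor.

**A fitted normal model.** Take identical normal products and $m=1$. The candidate orders the sample mean plus $z_\tau$ sample standard deviations for each product, with an arbitrary added bias. Here $z_\tau$ and $\phi$ are the standard normal quantile and density. The covariance of the two influence functions gives
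$$\Gamma=(1-e_\tau)\lambda I,\qquad e_\tau=\frac{(1+z_\tau^2/2)\,\phi(z_\tau)^2}{\tau(1-\tau)},$$
where $\operatorname{Cov}G=\lambda I$ and $v=p\lambda^2$. Hence (4) becomes $p\ge4+(1-e_\tau)^{-2}$. For the costs $c_o=1$ and $c_u=3$ used by Cui et al., $e_\tau\approx0.661$, so thirteen products suffice.

## 5 Extensions

A small change to Procedure 1 lowers the threshold. Fix $\eta>0$, and in Step 2 replace each $\beta^{(i)}_{-j}$ by $\beta^{(i)}+\eta(\beta^{(i)}_{-j}-\beta^{(i)})$. No additional SAA problems need to be solved.

**Proposition 7.** *Assume Condition 1 and $s>0$. The modified procedure is safe if*
$$\eta\le\frac{2s(s-\Lambda_m)}{s^2+v}.$$
*For external candidates, this condition is also necessary.*

For external candidates, with identical products or homoskedastic feature-based demand, a safe $\eta$ therefore exists exactly when $p\ge m+2$. For identical products, any $\eta\le2(p-m-1)/(p+1)$ works. With one additional candidate, we recover Stein's dimension three.

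## 6 Concluding Remarks

For external candidates, whether policy averaging can harm a user of SAA is decided by one inequality. In balanced problems, each additional candidate requires about two more products or features. For identical products, the exact requirement is $p\ge2m+3$.

The guarantees are asymptotic and concern regret of order $1/t$. They do not assert dominance at a fixed sample size. Two questions remain open. First, our safety results do not cover several models with different influence functions that are all fitted to the same data. Second, in the feature-based case (4) is exact but involves a variance that we only bound. Finding its true order would close the gap in Corollary 2.

## Appendix A: Proofs

### Appendix A1: Proof of Proposition 1

We first record two facts about (3). The origin is feasible, so the first-order condition gives
$$|h|^2\le a\sigma \tag{6}$$
at an optimum $(\sigma,h)$. The same condition shows that the objective at any feasible $(\sigma',h')$ exceeds the minimum by at least $\frac12|h'-h|^2$.

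These facts imply that $h_\theta$ is equicontinuous on bounded sets, uniformly in $\theta$. Indeed, perturb $(Y,a)$ by $\epsilon$. By (6) and the boundedness of $\sigma$, the objective changes by $O(\epsilon)$ at both the old and the new optimal $(\sigma,\vartheta)$. The optimal $h$ therefore changes by $O(\sqrt\epsilon)$.

We use the standard expansion for quantile costs (Pollard, 1991; Koenker, 2005, Section 4.2). With $G_t=\sqrt tH^{1/2}(\hat\beta-\beta^*)$, it states that $G_t=t^{-1/2}H^{-1/2}\sum_j\xi_j+o_P(1)$. It also states that, uniformly for bounded $h$,
$$\sum_j\big[\ell(\hat\beta-H^{-1/2}h/\sqrt t;z_j)-\ell(\hat\beta;z_j)\big]=\tfrac12|h|^2+o_P(1).$$

Put $Y_t=G_t-\sqrt tH^{1/2}T$. The weighted full-sample policy is $\hat\beta-H^{-1/2}h/\sqrt t$, where $h=\sigma Y_t-\vartheta$. Omitting $z_j$ adds to it
$$\delta_j=(1-\sigma)(\hat\beta_{-j}-\hat\beta)+\sigma(T_{-j}-T).$$
Thus the criterion in Procedure 1 is a convex function of $(\sigma,h)$ that does not involve the $b_i$.

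Condition 1(a) and (2) give $\sum_j|\delta_j|^2=O_P(1/t)$. For bounded $h$, all the policies involved are therefore within $O_P(t^{-1/2})$ of $\beta^*$. On such a ball, $\ell(\cdot;z_j)$ is affine with gradient $-\xi_j$, except for $O_P(\sqrt t)$ indices $j$. By Cauchy–Schwarz, the sum of $|\delta_j|$ over these indices is $O_P(t^{-1/4})$. Also, $\sum_j\xi_j^\top(T-T_{-j})\to q$ in probability. Hence the criterion, less its value at the origin, equals
$$\tfrac12|h|^2-(A_t-q)\sigma+o_P(1),$$
uniformly for bounded $(\sigma,h)$.

Suppose that a minimizer of the criterion has $h$ at distance more than $\epsilon$ from $h_\theta(Y_t,A_t-q)$. Take the point at distance $\epsilon$ on the segment between the two minimizers. By convexity, its criterion is no larger than that of the minimizer of (3). Its objective in (3) is larger by at least $\epsilon^2/2$. This event has probability tending to zero, uniformly in the $b_i$. Consequently,
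$$t\,\mathrm{Reg}(\beta^{PAA})=\tfrac12|G_t-h_\theta(Y_t,A_t-q)|^2+o_P(1).$$

Weak convergence is uniform over a bounded equicontinuous family of test functions, which proves the first claim. By (6) and Condition 1(c), the limiting losses are uniformly integrable over all $\theta$ and all limit laws. Letting $K\to\infty$ proves the second. ∎

### Appendix A2: Proof of Proposition 2

Write $a=A-q$ and $s'=s-\Lambda_m$. Since $\mathbb Ea=s$, inequality (4) says that, for every limit law,
$$\mathbb E[a(a-2s')]\le0. \tag{7}$$
When $a\le0$, we may take $(\sigma,h)=(0,0)$. This is because $a\ge0$ for external candidates, and every feasible $\sigma$ is nonnegative for fitted candidates. When $a>0$, the optimal pair $(\sigma,h)$ is unique and continuous in $Y$, and $\sigma\ge0$ by (6).

*Step 1: the derivative of $h$.* Fix $a>0$. An optimizer lies in the relative interior of a face of $\mathcal K_\theta$, so it is optimal on the affine hull of that face. Within the face, the directions of $\vartheta$ that preserve $\sigma$ form a space of dimension at most $m-1$. Let $P$ project onto its orthogonal complement.

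If $\sigma$ is constant on the face, then $h=P(\sigma Y-\vartheta_0)$ for a fixed $\vartheta_0$. Its Jacobian is $\sigma P$.

Otherwise, $h=\sigma y-P\vartheta_0$ with $y=P(Y-\vartheta_1)$, for fixed $\vartheta_0$ and $\vartheta_1$. Optimality in $\sigma$ gives $y^\top h=a$. Together with (6), this yields
$$|h|\le\sigma|y|,\qquad |y|^2\ge a/\bar\sigma.$$
Differentiating $\sigma=(a+y^\top P\vartheta_0)/|y|^2$, we obtain
$$\nabla h=\sigma\Big(P-\frac{yy^\top}{|y|^2}\Big)-\frac{yh^\top}{|y|^2}.$$
The matrix in parentheses is an orthogonal projection of corank at most $m$. By Ky Fan's inequality, its product with $\Gamma$ has trace at least $s-\lambda_1-\dots-\lambda_m$. The last term contributes at least $-\lambda_1\sigma$. On either type of face, therefore,
$$\operatorname{tr}(\nabla h\,\Gamma)\ge s'\sigma .$$

A continuous selection of finitely many smooth maps is locally Lipschitz, and almost everywhere has the derivative of an active map (Scholtes, 2012, Section 4.1). The derivatives above are bounded. Gaussian integration by parts now gives
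$$\mathbb E[G^\top h\mid a]\ge s'\,\mathbb E[\sigma\mid a]. \tag{8}$$
If $Y$ is degenerate, we first add independent Gaussian noise to $Y$, which leaves $\Gamma$ unchanged, and let its variance tend to zero. By (6) and (8),
$$R(\theta)-R_0=\mathbb E\big[\tfrac12|h|^2-G^\top h\big]\le\tfrac12\mathbb E[\sigma(a-2s')]. \tag{9}$$

*Step 2: for fixed $Y$, the ratio $w(a)=\sigma(a)/a$ is positive and nonincreasing on $a>0$.* Let
$$k(\sigma)=\min\{|\sigma Y-\vartheta|:(\sigma,\vartheta)\in\mathcal K_\theta\}.$$
This function is convex and nonnegative on $[0,\bar\sigma]$, with $k(0)=0$. Since $\sigma(a)$ minimizes $\frac12k(\sigma)^2-a\sigma$ and $k(\sigma)=O(\sigma)$, it is positive.

Suppose that $a_1<a_2$ and that their optimizers satisfy $\sigma_2/\sigma_1>a_2/a_1$. The one-sided optimality conditions and convexity give
$$a_2\ge k(\sigma_2)k'_-(\sigma_2)\ge\frac{\sigma_2}{\sigma_1}\,k(\sigma_1)k'_+(\sigma_1)\ge\frac{\sigma_2}{\sigma_1}\,a_1>a_2,$$
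which is a contradiction.

*Step 3: sufficiency.* Inequality (4) implies $s'>0$. For every real $a$,
$$\sigma(a)(a-2s')\le w(2s')\,a(a-2s').$$
For $a>0$ this follows from Step 2. For $a\le0$, the left side is zero and the right side is nonnegative. The factor $w(2s')$ depends only on $Y$, which is independent of $a$. Hence (7) and (9) give $R(\theta)\le R_0$.

The conclusion is strict if (7) is strict. It is also strict if $a$ is unbounded above, since $w(a)\le\bar\sigma/a<w(2s')$ for large $a$.

*Step 4: necessity.* Now $Y=G$ and $a\ge0$. Choose a limit law that violates (7). Let $e_1,\dots,e_p$ be ordered eigenvectors of $\Gamma$. Choose $m$ vectors $n_i$ that sum to zero and span the space generated by $e_2,\dots,e_{\min(m,p)}$. Let $P$ project onto the complement of this space, and set
$$\theta_i=\Delta e_1+\Delta'n_i,\qquad y=PG-\Delta e_1.$$
The objective in (3) is
$$\tfrac12\sigma^2|y|^2-a\sigma+\tfrac12|(I-P)h|^2.$$
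Fix $0<\sigma<\bar\sigma$. For large $\Delta'$, weights close to $\sigma/m$ make the last term vanish. As $\Delta'\to\infty$, the optimal $h$ therefore converges to $\min\{a/|y|^2,\bar\sigma\}\,y$.

By (6), dominated convergence and integration by parts, $R(\theta)-R_0\to\mathbb E\Psi$, where
$$\Psi=\begin{cases}|y|^{-2}\Big[\dfrac{a^2}2-a\Big(\operatorname{tr}(P\Gamma)-\dfrac{2y^\top\Gamma y}{|y|^2}\Big)\Big],&a<\bar\sigma|y|^2,\\[2mm] \tfrac12\bar\sigma^2|y|^2-\bar\sigma\operatorname{tr}(P\Gamma),&\text{otherwise.}\end{cases}$$
We always have $\Psi\ge-\bar\sigma s$, and $\mathbb P(|y|<\Delta/2)=o(\Delta^{-2})$. On $\{|y|\ge\Delta/2\}$, we have $\Delta^2\Psi\ge-4sa$ for large $\Delta$. Since $\operatorname{tr}(P\Gamma)-2\lambda_1=s'$, Fatou's lemma gives
$$\liminf_{\Delta\to\infty}\Delta^2\,\mathbb E\Psi\ge\tfrac12\mathbb E[a(a-2s')]>0.$$
Thus $R(\theta)>R_0$ for suitable finite $\Delta$ and $\Delta'$. ∎

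### Appendix A3: Proof of Proposition 3

Let $(\sigma_0,\vartheta_0)$ attain $R^*(\theta)$, and put $h_0=\sigma_0Y-\vartheta_0$. Then $\mathbb E[G^\top h_0]=\sigma_0s=\mathbb E[a\sigma_0]$. By (8) and optimality in (3),
$$\begin{aligned}R(\theta)-R_0&\le\mathbb E\big[\tfrac12|h|^2-a\sigma\big]+\mathbb E[\sigma(a-s')]\\&\le R^*(\theta)-R_0+\Lambda_m\mathbb E\sigma+\operatorname{Cov}(\sigma,a).\end{aligned}$$
Since $0\le\sigma\le\bar\sigma$, the covariance is at most $\bar\sigma\sqrt v/2$. ∎

### Appendix A4: Proof of Proposition 4

Fix a product, and put $n=\lceil(t-1)\tau_k\rceil$. The leave-one-out order is $d_{(n+1)}$ if the omitted demand has rank at most $n$, and $d_{(n)}$ otherwise. The full-sample order is one of these two values. Write $\Delta_k=t(d_{(n+1)}-d_{(n)})$.

Condition on the values and positions of the $n$ smallest demands of each product. The remaining demands are independent, and are conditioned to exceed the corresponding $d_{(n)}$. The event $\{\Delta_k>y_k\text{ for all }k\}$ therefore has conditional probability tending to $\prod_ke^{-f_ky_k}$.

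Conditioning further on this event amounts to redrawing the $O_P(1)$ demands that fall in the excluded intervals. For bounded $\chi$, this changes $t^{-1/2}\sum_j\chi(z_j)$ by $o_P(1)$. Hence the $f_k\Delta_k$ converge to independent standard exponentials, independently of that statistic. Approximation in $L^2$ extends this to square-integrable $\chi$. In particular, Condition 1(a) holds.

For all but $o_P(t)$ demands, having rank at most $n$ is equivalent to lying below $\beta^*_k$. The contribution of product $k$ to $A_t$ is thus
$$c_k\big[(1-\tau_k)n\,(d_{(n+1)}-\hat\beta_k)+\tau_k(t-n)(\hat\beta_k-d_{(n)})\big]+o_P(1)=c_k\tau_k(1-\tau_k)\Delta_k+o_P(1).$$
Finally, $H=\operatorname{diag}(c_kf_k)$ and $\operatorname{Cov}\xi_j=\operatorname{diag}(c_k^2\tau_k(1-\tau_k))$. This gives the eigenvalues of $\operatorname{Cov}G$. Corollary 1 follows from Proposition 2 with $v=\sum_k\lambda_k^2$. ∎

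### Appendix A5: Proof of Proposition 5

We may take $\beta^*=0$. Here $H=\mathbb E[xx^\top/\gamma(x)]$. Put $\bar x=\sqrt{\kappa p}$.

*Step 1: the linear program.* Almost surely, a vertex solution fits exactly $p$ observations, which form its basis $B$. It is optimal if and only if there are multipliers $\pi_j\in[\tau-1,\tau]$ such that
$$\sum_j\pi_jx_j=0,\qquad \pi_j=\psi(r_j)\ \text{ for } j\notin B,\qquad r_j:=t(d_j-x_j^\top\hat\beta) \tag{10}$$
(Koenker and Bassett, 1978).

Suppose that a basic multiplier is at an endpoint. Then a combination of feature vectors, with coefficients in $\{\tau-1,\tau\}$, lies in the span of $p-1$ other feature vectors. This has probability zero, because $\tilde x$ has a density and that span is not parallel to $\{0\}\times\mathbb R^{p-1}$. So the basic multipliers are interior, and the solution is unique.

Put $\alpha_i=\pi_i+1-\tau$ for $i\in B$. The first coordinate of (10) gives $\sum_B\alpha_i\equiv-t\tau\pmod1$. Let $\Pi_t$ consist of the points $(r_j,x_j)$ with $j\notin B$. By (10), the function
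$$\Phi_t(u)=\sum_j\big[\rho_\tau(r_j-x_j^\top u)-\rho_\tau(r_j)\big]$$
has exactly the form (5). It is $t$ times the increase in total sample cost at $\hat\beta+u/t$.

*Step 2: a local limit.* We claim that the basic features, the $\alpha_i$ and $\Pi_t$ converge jointly to the objects of Section 3.2. They do so independently of $Z_t=t^{-1/2}\sum_j\chi(z_j)$. We follow the density method of Koenker and Bassett (1978); see also Knight (2008) and Portnoy (2012). It suffices to take $\chi$ bounded and scalar.

Let $F$ be a bounded continuous symmetric function of the basic pairs $(x_i,\alpha_i)$. Let $w\ge0$ be continuous with compact support. For $b\in\mathbb R^p$, put
$$J=\sum_{j>p}\psi(d_j-x_j^\top b/\sqrt t)\,x_j.$$
This vector lies in a translate of $\mathbb Z\times\mathbb R^{p-1}$. Weight its law by
$$\prod_{j>p}\exp\big\{\mathrm i\chi(z_j)/\sqrt t-w(td_j-\sqrt t\,x_j^\top b,\;x_j)\big\},$$
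and let $Q_t(\cdot;b)$ be the resulting density with respect to counting times Lebesgue measure.

On $\{B=\{1,\dots,p\}\}$, change variables from $(d_1,\dots,d_p)$ to $b=\sqrt t\hat\beta$, and from $J$ to $(\alpha_1,\dots,\alpha_{p-1})$. With $\mathsf D=|\det(x_1,\dots,x_p)|$, the Jacobians are $t^{-p/2}\mathsf D$ and $\mathsf D$. Up to $o(1)$, the expectation $\mathbb E[Fe^{\mathrm iZ_t-\Pi_t(w)}]$ therefore equals
$$\binom tp t^{-p/2}\int F\,\mathsf D^2\,Q_t\Big(-\sum_{i\le p}\pi_ix_i;\,b\Big)\prod_{i\le p}\Big[f\Big(\frac{x_i^\top b}{\gamma(x_i)\sqrt t}\Big)\frac{\nu(dx_i)}{\gamma(x_i)}\Big]\,d\alpha\,db. \tag{11}$$

Fix $b$. Let $\widehat Q_t(\zeta)$, for $\zeta\in[-\pi,\pi]\times\mathbb R^{p-1}$, be the weighted characteristic function of one summand of $J$. Taylor expansion gives
$$\widehat Q_t(\zeta/\sqrt t)^{t-p}\to\exp\Big\{-\mathrm i\zeta^\top Hb-\tfrac12\operatorname{Var}\big(\zeta^\top\xi_1+\chi(z_1)\big)-I_w\Big\},$$
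where $I_w=\int(1-e^{-w})\,dr\,d\nu/\gamma$. Three bounds justify dominated convergence in the inversion formula.

- For small $|\zeta|$, we have $|\widehat Q_t(\zeta)|\le1-c|\zeta|^2+O(1/t)$. The summands are bounded and have a nonsingular covariance, and $w$ acts with probability $O(1/t)$.
- Away from zero, $|\widehat Q_t|$ is eventually bounded by a constant less than one. It converges uniformly to the modulus of the characteristic function of $\psi(\varepsilon)x$. The first coordinate of this vector has span one, and the others have a conditional density.
- The integrals $\int|\widehat Q_t|^2$ are bounded, by Plancherel's theorem and the bounded density of $\tilde x$.

Let $(\Xi,Z)$ be the Gaussian limit of $(t^{-1/2}\sum_j\xi_j,Z_t)$, and let $\phi_\Xi$ be the density of $\Xi$. Uniformly for bounded $y$,
$$t^{p/2}Q_t(y;b)\to e^{-I_w}\,\phi_\Xi(Hb)\,\mathbb E[e^{\mathrm iZ}\mid\Xi=Hb].$$

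Take first $F=1$ and $w=\chi=0$. The integrand in (11), including the prefactor, is then a probability density. Its pointwise limit also has mass one, since
$$\int\mathsf D^2\prod_i\frac{\nu(dx_i)}{\gamma(x_i)}=p!\det H.$$
By Scheffé's lemma, it converges in $L^1$. These densities dominate the general integrand up to a constant, so we may pass to the limit in (11). The limit factorizes as claimed.

*Step 3: confinement.* From here on, $c$ and $C$ are positive constants that depend only on $\kappa$. Call $\Phi$, or a sample with function $\Phi_t$, *$S$-confined* if the function exceeds $2\bar xS$ on the sphere $|u|=S$.

By convexity, confinement implies $|u(g)|<S$ whenever $|g|\le2\bar x$. For a sample, it also implies that adding or deleting a total of two observations moves $t\hat\beta$ by less than $S$. Confinement is an open condition, and persists when $S$ increases.

The process $\Pi$ contains a Poisson process of intensity $dr\,\nu(dx)/\kappa$. The number $n$ of its points with $|r|\le S/(2\kappa)$ is Poisson with mean $S/\kappa^2$. Their signed marks $\operatorname{sgn}(r)x$ are i.i.d. By (1), a mark lies in any given halfspace $\{y:y^\top e\ge1/\kappa\}$ with probability at least $1/(2\kappa)$.

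Suppose that $n\ge Cp$. By the Vapnik–Chervonenkis inequality, with probability at least $1-e^{-cn}$, every such halfspace contains at least $n/(4\kappa)$ marks. Then, for every unit $e$,
$$\Phi(Se)\ge\frac{nS}{8\kappa^2}>2\bar xS.$$
We conclude that
$$\mathbb P(\Phi\text{ is not }S\text{-confined})\le2e^{-cS}\qquad\text{for }S\ge Cp, \tag{12}$$
and that $S$-confinement has positive probability for every $S>0$. Step 2 and (12) prove Condition 1(a).

*Step 4: the penalty.* Define $u_t(g)$ from $\Phi_t$ in the same way as $u(g)$. If the sample is $S$-confined and $|r_j|>\bar xS$, then the cost of observation $j$ is affine on the ball of radius $S$. Hence
$$t(\hat\beta_{-j}-\hat\beta)=u_t(-\pi_jx_j).$$
Only $O_P(1)$ observations have $|r_j|\le\bar xS$, and $\pi_j=\psi(\varepsilon_j)$ for all but $o_P(t)$ observations. Therefore
$$A_t=-\frac1t\sum_j\xi_j^\top u_t(-\xi_j)+o_P(1).$$

For a fixed scalar $y\ne0$, the minimizer $u(yx)$ is unique for $\nu$-almost every $x$. Indeed, nonuniqueness requires $yx^\top e$ to equal the slope of $\Phi$ along one of the countably many edges of the arrangement, with direction $e$. Each edge lies in a hyperplane of the arrangement, so $e$ is not the intercept direction. Thus $x^\top e$ has a density.

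By Skorokhod's representation, we may assume that $\Phi_t\to\Phi$ locally uniformly and that the empirical law of the $\xi_j$ converges. Minimizers then converge continuously at every point of uniqueness, and are bounded by confinement. Since $\xi_j=\psi(\varepsilon_j)x_j$, the limit of $A_t$ is
$$\tau(1-\tau)\int x^\top\big[u((1-\tau)x)-u(-\tau x)\big]\nu(dx)=\tau(1-\tau)V_{1-\tau}.$$
The required independence follows from Step 2. ∎

### Appendix A6: Proof of Proposition 6

The reflection $u\mapsto-u$ shows that $V_{1-\tau}$ with offset $\bar\alpha$ has the law of $V_\tau$ with offset $-\bar\alpha$. The limit points of $-t\tau$ modulo one form a group. It therefore suffices to treat $V=V_\tau$ at all these offsets.

The law of $V$ does not depend on $f$, so we may take $\varepsilon$ uniform on $[-\tau,1-\tau]$. The conditional density of demand is then at most $1/\gamma(x)$. We use samples of sizes $t$, $t+1$ and $t+2$. The difference between their scale factors vanishes in the limit.

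Put $\mu=\operatorname{tr}H^{-1}$, which lies in $[p/\kappa,\kappa p]$. Under $S$-confinement, $0\le V\le2\bar xS$. By (12), the supremum $\bar V$ of $(\mathbb EV^2)^{1/2}$ over the offsets is finite. Moreover, for some $V_0=Cp^{3/2}$,
$$\mathbb E[V^2\mathbf 1\{V\ge V_0\}]\le C. \tag{13}$$

*Step 1: the mean.* Write $B(D)$ for the basis of a sample $D$, and $D^j$ for the sample without observation $j$. For a new observation $z=(x,d)$, define
$$W(D_t)=t\,\mathbb E\big[\gamma(x)\mathbf 1\{z\in B(D_t\cup z)\}\mid D_t\big].$$

If $z$ has a positive residual after it is added, then the new solution is $\hat\beta+u_t(\tau x)/t$. If it has a negative residual, the solution is $\hat\beta+u_t((\tau-1)x)/t$. Up to null events, $z$ therefore enters the basis exactly when
$$x^\top u_t((\tau-1)x)\le t(d-x^\top\hat\beta)\le x^\top u_t(\tau x). \tag{14}$$
By Appendix A5, $W(D_t)$ converges in law to $V$, jointly with the basis and $\Pi_t$.

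For any nonnegative symmetric function $F$ of the sample, exchangeability gives
$$\mathbb E[W(D_t)F(D_t)]=\frac t{t+1}\,\mathbb E\sum_{j\in B(D_{t+1})}\gamma(x_j)F(D_{t+1}^j). \tag{15}$$
Counting arguments of this kind appear in scenario optimization (Campi and Garatti, 2008) and conformal prediction (Gibbs et al., 2025).

If $D_{t+1}$ is $S$-confined, then $W(D^j_{t+1})\le2\bar xS$ for all $j$. Taking $F=\mathbf 1\{W>2\bar xS\}$ in (15) and using (12) shows that $W(D_t)$ is uniformly integrable. Taking $F=1$ then gives
$$\mathbb EV=\mathbb E\sum_{i\le p}\gamma(x_i).$$

The limiting basis is a determinantal process with projection kernel $x^\top H^{-1}x'$ relative to $\nu/\gamma$ (Hough et al., 2006). Its one-point intensity is $x^\top H^{-1}x$. Its two-point intensity is at most the product of the one-point intensities. Hence
$$\mathbb EV=\mu,\qquad \mathbb E\Big(\sum_{i\le p}\gamma(x_i)\Big)^2\le\mu^2+\kappa^2p. \tag{16}$$
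Since $V\le2\bar xS$ with positive probability for every $S>0$, we have $\operatorname{Var}V>0$.

*Step 2: the second moment counts pairs.* Fix $S$, and let $D=D_{t+2}$ and $B=B(D)$. Call an ordered pair $(i,j)$ of distinct indices *linked* if
$$i\in B(D^j),\qquad j\in B(D^i),\qquad D^{ij}\text{ is }S\text{-confined}.$$
Two new observations are independent given $D_t$. Exchangeability therefore gives
$$\mathbb E\big[W(D_t)^2\,\mathbf 1\{D_t\text{ is }S\text{-confined}\}\big]\le\mathbb E\sum_{(i,j)\text{ linked}}\gamma(x_i)\gamma(x_j). \tag{17}$$
By (16), pairs with both indices in $B$ contribute at most $\mu^2+\kappa^2p$ in the limit. It remains to count the other pairs.

Let $(\pi,r)$ and $(\pi',r')$ be the multipliers and scaled residuals of $D$ and $D^j$. Subtracting the two versions of (10) gives
$$\sum_{l\ne j}(\pi_l-\pi_l')(r_l-r_l')=t\,\pi_jx_j^\top\big(\hat\beta(D)-\hat\beta(D^j)\big)=:\mathcal E_j.$$
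Each summand is nonnegative, by monotonicity of the subdifferential of $\rho_\tau$. Define the *slack* of a basic observation as the distance from its multiplier to $\{\tau-1,\tau\}$. Then
$$\sum_{i\in B(D^j)\setminus B}(\text{slack of }i\text{ in }D^j)\cdot|r_i|\le\mathcal E_j. \tag{18}$$
Thus many observations can enter the basis only if most of them have a small residual or a small slack.

Let $M_\delta$ count the basic observations with slack at most $\delta$. In the limit, each $\alpha_i$ is uniform and the first $p-1$ are independent. The limiting count therefore satisfies
$$\mathbb EM_\delta\le2p\delta,\qquad(\mathbb EM_\delta^2)^{1/2}\le2p\delta+2. \tag{19}$$

*Step 3: pairs with exactly one index in $B$.* Their number is at most $2\sum_{j\in B}|B(D^j)\setminus B|$. By (18), for any $\delta,r_0>0$,
$$|B(D^j)\setminus B|\le M_\delta(D^j)+\min\big\{p,\ \#\{i\notin B:|r_i|\le r_0\}\big\}+\min\Big\{p,\frac{\mathcal E_j}{\delta r_0}\Big\}.$$
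We sum over $j\in B$, take expectations and let $t\to\infty$.

- By (15), uniform integrability and (19), the first term contributes at most $C\bar V(p\delta+1)$.
- By the Poisson limit, the second contributes at most $Cpr_0$.
- If $D$ is $S'$-confined, then $\max_j\mathcal E_j\le\bar xS'$. By (12), the third contributes at most $Cp^{5/2}/(\delta r_0)$.

With $\delta=p^{-1/6}$ and $r_0=p^{5/6}$, the total is at most $C\bar Vp^{5/6}+Cp^{11/6}$.

*Step 4: pairs with neither index in $B$.* By symmetry, at the cost of a factor two, we count only pairs with $|r_j|\le|r_i|$. Now take $\delta=p^{-3/4}$.

Suppose first that $i$ has slack at most $\delta$ in $D^j$. Define $W_\delta\le W$ as $W$, but with the added requirement that the new observation has slack at most $\delta$. By exchangeability and (19), $\limsup\mathbb EW_\delta\le Cp\delta$. As in (17), the expected number of these pairs is at most
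$$C\,\mathbb E\big[WW_\delta\mathbf 1\{D_t\text{ is }S\text{-confined}\}\big]\le CV_0\,\mathbb EW_\delta+C\,\mathbb E\big[W^2\mathbf 1\{V_0\le W\le2\bar xS\}\big].$$
By (13), its upper limit is at most $Cp^{5/2}\delta+C\le Cp^{7/4}$.

Suppose next that the slack exceeds $\delta$. For a given $j$, inequality (18) allows at most $\min\{p,\mathcal E_j/(\delta|r_j|)\}$ indices $i$. It allows none if $|r_j|>\mathcal E_j/\delta$. If there is a linked pair, confinement of $D^{ij}$ also gives $\mathcal E_j\le2\bar xS$.

Condition on $D^j$ and $x_j$, and let $u'$ be the response map $u_t$ of $D^j$. On each of the events $\{r_j>0\}$ and $\{r_j<0\}$, the solution for $D$ does not depend on $d_j$. On each half-line, $r_j$ therefore has density at most $\kappa/t$. The value of $\mathcal E_j$ on the two half-lines is, respectively,
$$\mathcal E^+=\tau x_j^\top u'(\tau x_j),\qquad \mathcal E^-=(\tau-1)x_j^\top u'((\tau-1)x_j).$$
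Both are nonnegative, and their sum is at most the length of the interval in (14). For any $\mathcal E\ge0$,
$$\int_0^{\mathcal E/\delta}\min\Big\{p,\frac{\mathcal E}{\delta r}\Big\}\,dr=\frac{\mathcal E(1+\log p)}{\delta}.$$
Summing over $j$, the expected number of these pairs is at most
$$\frac{C(1+\log p)}{\delta}\,\mathbb E\big[\min\{\mathcal E^+,2\bar xS\}+\min\{\mathcal E^-,2\bar xS\}\big].$$
By bounded convergence, the last expectation has upper limit at most $\mathbb EV=\mu$. These pairs thus contribute at most $Cp^{7/4}(1+\log p)$.

*Step 5: conclusion.* None of the limiting bounds depends on $S$. Apply Fatou's lemma to (17), let $S\to\infty$, and take the supremum over the offsets. This gives
$$\bar V^2\le\mu^2+C\bar Vp^{5/6}+Cp^{11/6}.$$
Since $\bar V$ is finite and $\mu\le\kappa p$, it follows that $\bar V\le Cp$. Hence $\operatorname{Var}V\le Cp^{11/6}$. Dividing by $\mu^2\ge p^2/\kappa^2$ proves the proposition.

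Corollary 2 follows from Proposition 2. When $\gamma$ is constant, $\Lambda_m/s=(\min\{m,p\}+1)/p$. ∎

### Appendix A7: Proof of Proposition 7

The modification multiplies every $\delta_j$ in Appendix A1 by $\eta$. Proposition 1 therefore holds with $a=\eta(A-q)$. The argument of Appendix A2 applies to this $a$, and (7) becomes
$$\eta^2(s^2+\operatorname{Var}A)\le2\eta s(s-\Lambda_m).$$
Taking the supremum over the limit laws gives the stated condition. ∎
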